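\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SFF}{\text{SFF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Winding Sectors, Superflow Decay, and the Ramp\\ in the Low-Temperature Three-Dimensional Villain Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system with a spontaneously broken $U(1)$ symmetry can store a winding number. Winer and Swingle suggested that such topological sectors enhance the spectral form factor for exponentially long times. This paper proves their suggestion for a local Floquet circuit on an $L\times L\times L$ torus, in a limit of large local dimension where the order parameter follows the Villain model at large fixed stiffness $\beta$. For large times $T$ between $L$ and $\exp(c\beta L\log L)$, the ramp is enhanced by a factor of at least $c(Lv(T))^3$, where $v(T)=\beta(\log\log T)^2/\log T$. The bound grows with the volume because it counts windings proportional to $L$. The main step is a proof of the Langer--Fisher law, up to constant factors in the exponent, for the heat-bath dynamics of the low-temperature Villain model. For large $T\le\exp(c\beta L\log L)$, the largest time-averaged supercurrent that can be sustained for a time $T$ is of order $v(T)$, with upper and lower bounds that are uniform in the volume.
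\end{abstract}

\section{Introduction}

This paper asks how the topology of an order parameter appears in the spectral statistics of a chaotic quantum system. In each symmetry sector, the spectral form factor (SFF) is expected to approach the linear ramp of random matrix theory. Slow modes multiply this ramp by a total return probability~\cite{WShydro}. Winer and Swingle~\cite{WS} worked out this factor for spontaneous symmetry breaking (SSB) in zero spatial dimensions. They closed by suggesting that, in a periodic system, windings of the Goldstone mode should act as extra sectors and enhance the SFF for exponentially long times.

To make this quantitative, one must know how many windings survive until time $T$. For a broken $U(1)$, a winding $w\in\mathbb Z^3$ is a superflow with velocity $v=2\pi w/L$. So we are asking an old question: how long does a supercurrent live? Iordanskii~\cite{Iordanskii} and Langer and Fisher~\cite{LF} argued that it decays by nucleating vortex rings. A ring of radius $R$ costs a free energy of order $\beta R\log R$ and gains one of order $\beta vR^2$. This predicts
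\begin{equation}
\log(\text{lifetime})\asymp\frac{\beta}{v}\log^2\frac1v .
\label{eq:LF}
\end{equation}
Currents decaying logarithmically in time were observed in helium soon afterwards~\cite{KHR}. We prove a form of~\eqref{eq:LF} in a lattice model and derive its consequence for the ramp.

Here is the setting. Let $\mathbb T=(\mathbb Z/L\mathbb Z)^3$ with $L$ even. Put a phase $\phi_x\in\mathbb R/2\pi\mathbb Z$ on each site, and write $(d\phi)_e$ for the difference across a bond $e$. The Villain model is
\begin{equation}
\mu(d\phi)\propto\prod_eW\big((d\phi)_e\big)\prod_xd\phi_x,
\qquad W(a)=\sum_{m\in\mathbb Z}e^{-\beta(a+2\pi m)^2/2}.
\end{equation}
It breaks its $U(1)$ symmetry at large $\beta$~\cite{FS82}. One step of the \emph{heat-bath dynamics} resamples all even sites from their conditional law, and then all odd sites. The current on a bond is $J_e=J((d\phi)_e)$, where $J=-W'/(\beta W)$. Let $\bar J$ be its average over the $L^3$ bonds in the first coordinate direction. The largest current that can be sustained for a time $T$ is
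\begin{equation}
\mathcal J(T)=\sup_{\phi(0)}\Big|\frac1T\sum_{t=1}^T\E\,\bar J(\phi(t))\Big| .
\end{equation}
Inverting~\eqref{eq:LF} suggests comparing it with
\begin{equation}
v(T)=\frac{\beta(\log\log T)^2}{\log T}.
\end{equation}

\begin{theorem}[Decay of superflow]
\label{thm:LF}
There are absolute constants $\beta_0,c,C>0$, and a time $T_0(\beta)$ for each $\beta\ge\beta_0$, such that
\[
c\,v(T)\le\mathcal J(T)\le C\,v(T)
\]
for all $\beta\ge\beta_0$, all even $L$, and all integers $T$ with $T_0(\beta)\le T\le e^{c\beta L\log L}$.
\end{theorem}

There is no upper limit on $L$, so the thermodynamic limit may be taken first.

In section~\ref{sec:circuit} we define a local random Floquet operator $U$ with $Z_n$ symmetry, whose bonds carry of order $N$ internal states. Let $\tr_k$ be the trace in the sector of charge $k$, and let an overline denote the average over gates. We study
\begin{equation}
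\SFF(T)=\lim_{n\to\infty}\lim_{N\to\infty}\overline{|\tr_kU^T|^2}.
\label{eq:SFFdef}
\end{equation}
The limit exists and is independent of $k$. A single large random unitary would give $T$.

\begin{theorem}[Topological enhancement of the ramp]
\label{thm:SFF}
With constants as in Theorem~\ref{thm:LF}, if $\beta\ge\beta_0$ and $\max(L,T_0(\beta))\le T\le e^{c\beta L\log L}$, then
\[
\SFF(T)\ge c\,T\,\big(Lv(T)\big)^3 .
\]
\end{theorem}

Thus the enhancement is at least of order $L^3$, up to logarithms, at polynomial times. It is still at least of order $(\log L)^3$ at time $e^{c\beta L\log L}$. Theorem~\ref{thm:SFF} is only a lower bound. We do show that the range of velocities it counts is optimal: no mode with lifetime $T$ carries a current larger than $Cv(T)$.

The reduction of a large-$N$ SFF to a classical Markov chain follows~\cite{CDC,FCDC}, and the effect of sound modes on the SFF was studied in~\cite{WSsonic}. Rigorous winding bottlenecks were found in~\cite{CoS,COS} for the one-dimensional XY chain, with $\beta$ large in terms of $L$. Slow mixing has also been proved for the topological sectors of $\mathbb Z_2$ gauge theory~\cite{SPKL}. For a discrete symmetry, the nucleation law of the planar Ising model is a theorem of Schonmann and Shlosman~\cite{SS}. We know of no earlier proof of~\eqref{eq:LF} at fixed temperature in a large volume.

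The difficulty comes from keeping the velocity fixed. A flow with velocity $v$ costs a free energy of order $\beta v^2L^3$. In a large volume it is therefore far less likely than the critical ring that destroys it, and a Peierls bound in equilibrium says nothing. We must work inside the metastable sector, where the vortices form a polarized gas with nonsummable dipole forces.

Our proof combines several known ideas. Large vortices are damped by complex translations, as in the work of Fr\"ohlich and Spencer~\cite{FS81,FS82}. Their line tension comes from a lattice analogue of the Jerrard--Soner estimate~\cite{JS}, proved by Federer--Fleming deformation~\cite{FF}. The applied flow leaves a complex measure, which we represent by a complex Langevin equation~\cite{Parisi,ASS}. Weighted singular integral bounds, like those used for real gradient fields in~\cite{ConS}, keep that equation in the region where it is valid.

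The paper proceeds as follows. Section~\ref{sec:circuit} turns the SFF into a return probability. Section~\ref{sec:sectors} constructs the winding sectors and proves both lower bounds, using an estimate on the vortex gas that is established in section~\ref{sec:gas}. Section~\ref{sec:decay} proves the upper bound on the current. Two deterministic lemmas are proved in the appendices. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $C_\beta$ may depend on $\beta$.

\section{The SFF of a Lattice Superfluid}
\label{sec:circuit}

\subsection{The Circuit}

Restrict each phase to multiples of $2\pi/n$. For each such angle $a$, let $\Psi(a)$ be a space of dimension $\lceil NW(a)\rceil$. The Hilbert space is
\begin{equation}
\mathcal H=\bigoplus_\phi\bigotimes_e\Psi\big((d\phi)_e\big).
\end{equation}
It is the subspace of a tensor product over sites and bonds that is cut out by local constraints. In the limit~\eqref{eq:SFFdef}, the maximally mixed state gives the phases the law $\mu$. The symmetry $\mathcal R_a$ adds $a$ to every phase and leaves the internal states alone.

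The gate at a site $x$ is controlled by the six neighboring phases. For each of their values it acts as a Haar random unitary on
\[
\bigoplus_{\phi_x}\bigotimes_{e\ni x}\Psi\big((d\phi)_e\big).
\]
Control values related by a rotation use the same unitary, transported by $\mathcal R_a$. Otherwise the unitaries are independent. Gates on one sublattice commute. The Floquet operator $U$ applies the even gates and then the odd gates, and it commutes with $\mathcal R_a$. Since each gate has a random overall phase, the disconnected SFF vanishes.

\subsection{The SFF as a Return Probability}

Let $P_x$ be the conditional expectation under $\mu$ that resamples site $x$. Let $P_E$ and $P_O$ be the products of the $P_x$ over even and odd sites. They are orthogonal projections in $L^2(\mu)$. Write $\tr_{\rm inv}$ for the trace over rotation-invariant functions.

\begin{lemma}
\label{lem:trace}
For $T\ge1$ we have $\SFF(T)=T\,\tr_{\rm inv}(P_EP_OP_E)^T$.
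\end{lemma}

\begin{proof}
Expand $\tr(\mathcal R_aU^T)\tr(\mathcal R_{a'}U^T)^*$ as a sum over pairs of histories. By the Weingarten formula~\cite{CSn}, the average at $x$ is a sum over two permutations $\alpha_x,\tau_x$ of the $T$ time steps, which match inputs and outputs respectively. If $\alpha_x=\tau_x$, the coefficient is asymptotic to the product of the inverse dimensions of the $T$ blocks used, which is of order $N^{-6T}$. Otherwise it is $o(N^{-6T})$.

Let $s$ be the cyclic shift of time. On a bond from an even site $x$ to an odd site $y$, the number of free internal indices is the total number of cycles of $\tau_x^{-1}\alpha_y$ and $\tau_y^{-1}s^{-1}\alpha_xs$. This is at most $2T$, and there are $3L^3$ bonds. A term therefore survives as $N\to\infty$ only if $\alpha_x=\tau_x$ at every site and both bond permutations are trivial on every bond. Then all the permutations equal a single power of $s$, for which there are $T$ choices.

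For each choice, the second history has the time-shifted bond labels of the first. Half the phases stay fixed in each half step, so these labels determine the history up to one of $n$ global rotations, and they force $a'=a$. Summing the internal indices gives, for each gate, the dimension of its output space divided by the dimension of its block. This ratio tends to the heat-bath probability for the discrete phases. With $p_T$ the $T$-step transition probability, the limit is therefore $\delta_{aa'}\,nT\sum_\phi p_T(\phi,\phi-a)$. Projecting on charge $k$ gives
\[
\lim_{N\to\infty}\overline{|\tr_kU^T|^2}=\frac Tn\sum_a\sum_\phi p_T(\phi,\phi-a).
\]
The operator $P_EP_O$ has a smooth kernel on a compact manifold. These Riemann sums thus converge to $T\,\tr_{\rm inv}(P_EP_O)^T$, and cyclicity of the trace finishes the proof.
\end{proof}

The operator $P_EP_OP_E$ is positive. So every long-lived sector that we find adds to the ramp, and nothing can cancel it.

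\section{Winding Sectors at Finite Velocity}
\label{sec:sectors}

\subsection{Quick Review of Vortex Variables}

We use lattice differential forms, with exterior derivative $d$, adjoint $d^*$, and Laplacian $\Delta=dd^*+d^*d$. Note that $0\le\Delta\le12$. For forms, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ is the $\ell^2$ norm. Distances on the torus use the maximum norm. Let $\Pi$ be the orthogonal projection of 1-forms onto $\ker d^*$, so that $1-\Pi$ projects onto gradients. Put $b=4\pi^2\beta$.

Give each bond a real variable $j_e\equiv(d\phi)_e\pmod{2\pi}$, and give $(\phi,j)$ the weight $e^{-\beta\|j\|^2/2}$. The marginal of $\phi$ is $\mu$, and we use the same name for the joint law. Given $\phi$, the mean of $j_e$ is $J_e$ and its second moment is at most $C$. Let $P_x$ now resample $\phi_x$ together with the six $j_e$ at $x$. The dynamics of $\phi$ is unchanged. The operators $P_E$ and $P_O$ still project onto functions of the odd and even phases respectively, so the trace in Lemma~\ref{lem:trace} is also unchanged.

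Write $j=d\phi+2\pi m$ with $\phi_x\in[0,2\pi)$ and $m$ an integer 1-form. Summing $m$ over one class modulo integer gradients unfolds the $\phi$ integral into a Gaussian integral over all real gradients. The class therefore has probability proportional to
\begin{equation}
\exp\big(-\tfrac b2\ip m{\Pi m}\big).
\label{eq:class}
\end{equation}
The vorticity $q=dm$ is an integer 1-cycle on the dual lattice. Its restrictions to the connected components of its support are again cycles, and we call them \emph{vortices}.

A \emph{filling} of a cycle $\gamma$ is a 1-form $\sigma$ with $d\sigma=\gamma$, that is, a dual surface bounded by $\gamma$. We use three elementary facts.
\begin{itemize}
\item An integer cycle with $|\gamma|<L$ has an integer filling with $|\sigma|\le|\gamma|^2$. It is a sum of contractible loops, and each can be contracted by sorting its steps.
\item A closed integer 1-form of $\ell^1$ norm less than $L^2$ is a gradient. A nonzero period would be seen on $L^2$ disjoint circuits.
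\item An integer filling $\sigma$ of minimal $\ell^1$ norm lies within distance $|\sigma|+1$ of $\gamma$. A connected piece that does not meet $\gamma$ could be deleted.
\end{itemize}

\subsection{Defining the Sectors}

Fix an integer $R$ with $R_0\le R\le c_0L$, where $R_0$ is a large constant and $c_0\le1/10$ is a small one. One should think of $R$ as the radius of the largest ring we allow. Define the smoothing operators and truncated Green functions
\begin{equation}
S_t=(1-\Delta/24)^t,\qquad G_t=\frac1{24}\sum_{i=0}^{t-1}S_i,\qquad\text{so that}\quad\Delta G_t=1-S_t .
\end{equation}
Set
\begin{equation}
\rho=R^{1/20},\qquad t_0=\lceil R^{2/5}\rceil^2,\qquad\eta=\kappa\frac{\log R}R,
\end{equation}
with $\kappa$ a small constant chosen in section~\ref{sec:gas}. We need three operators on 1-forms:
\begin{equation}
Q=(1-\Pi)S_{R^2},\qquad
\Sigma=d^*(G_{R^2}-G_1)d+S_{R^2},\qquad
K=d^*(G_R-G_{t_0})d .
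\end{equation}
They commute. Since $d^*G_td=\Pi(1-S_t)$,
\begin{equation}
\Pi+Q=\tfrac1{24}d^*d+\Sigma,\qquad0<\Sigma\le1,\qquad0\le K\le S_{t_0},\qquad\Sigma K=S_1K\ge\tfrac12K .
\label{eq:ops}
\end{equation}
Positivity, lattice symmetry and the heat kernel bound~\eqref{eq:heat} give
\begin{equation}
|Q_{ee'}|\le Q_{ee}\le CR^{-3},\qquad|K_{ee'}|\le K_{ee}\le CR^{-6/5}.
\label{eq:entries}
\end{equation}

Call a vortex $\gamma$ \emph{small} if $|\gamma|\le\rho$, and \emph{large} otherwise. Link two large vortices if their distance is at most $10R$. The sum of the vortices in a maximal linked family is a \emph{tangle}. The energy of a cycle $\Gamma$ is defined as
\begin{equation}
\cE(\Gamma)=|\Gamma|+\ip\Gamma{(G_R-G_{t_0})\Gamma}.
\end{equation}
It is additive over different tangles, and its second term equals $\ip\sigma{K\sigma}$ for any filling $\sigma$. A vorticity is \emph{admissible} if each of its tangles has $\cE(\Gamma)\le R\log R$.

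The logarithms in~\eqref{eq:LF} enter through the following lemma, proved in appendix~\ref{app:area}.

\begin{lemma}
\label{lem:area}
An integer cycle with $\cE(\Gamma)\le R\log R$ can be written as $\Gamma=\Gamma'+d\tau$, with $\Gamma'$ and $\tau$ integer and
\[
|\Gamma'|+R^{-1/2}|\tau|\le C\,\cE(\Gamma)/\log R .
\]
\end{lemma}

Here $|\Gamma'|\le CR<L$, so $\Gamma$ has an integer filling of norm at most $|\Gamma'|^2+|\tau|$. For a small vortex $\gamma$ or an admissible tangle $\Gamma$, let $\sigma_\gamma$ or $\sigma_\Gamma$ be the average of all its minimal integer fillings. Then
\begin{equation}
|\sigma_\gamma|\le|\gamma|^2,\qquad|\sigma_\Gamma|\le C\frac R{\log R}\cE(\Gamma)\le CR^2 .
\label{eq:fill}
\end{equation}
For small $c_0$, any two minimal fillings differ by a gradient. Averaging makes our choice translation covariant and odd under reversal of the cycle.

For admissible $q=dm$, let $\sigma$ be the sum of these fillings over its small vortices and tangles. The form $m-\sigma$ is closed and has integer periods $w\in\mathbb Z^3$, which we call the \emph{winding}. Each pair $(q,w)$ labels exactly one class of $m$. Regarding $w/L$ as a constant 1-form, we have $\Pi m=w/L+\Pi\sigma$. By~\eqref{eq:class}, the weight of $q$ at fixed $w$ is
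\begin{equation}
\exp\big(-\tfrac b2\ip\sigma{\Pi\sigma}-b\ip{w/L}\sigma\big).
\label{eq:tilted}
\end{equation}
Our sectors are the disjoint, rotation-invariant events
\begin{equation}
A_w=\{q\text{ is admissible, the winding is }w,\ \|Q\sigma\|_\infty\le3\eta\}.
\end{equation}
Write $\mu_w=\mu(\,\cdot\mid A_w)$, and define $\bar j$ and $\bar\sigma$ in the same way as $\bar J$.

\begin{proposition}
\label{prop:sectors}
Let $\beta\ge\beta_0$, $R_0\le R\le c_0L$ and $\|w\|_\infty\le\eta L$. With $\delta=CL^3e^{-c\beta R\log R}$, the following hold.
\begin{enumerate}
\item[(i)] Starting from $\mu_w$, an update of any one site leaves $A_w$ with probability at most $\delta$.
\item[(ii)] On $A_w$ we have $|\bar j|\le CR^2$, and $|\mu_w(\bar j)-2\pi w_1/L|\le\eta+\delta$.
\end{enumerate}
\end{proposition}

The proof rests on a vortex gas whose forces are cut off at distance $R$. For a real 1-form $h$, let $\E_h$ and $\mathbb P_h$ refer to the ensemble with partition function
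\begin{equation}
\mathcal Z(h)=\sum_{q\text{ admissible}}\exp\big(-\tfrac b2\ip\sigma{(\Pi+Q)\sigma}+b\ip h\sigma\big).
\end{equation}

\begin{proposition}
\label{prop:gas}
Let $\beta\ge\beta_0$, $R_0\le R\le c_0L$, and $\|h\|_\infty,\|h'\|_\infty\le5\eta$. Then
\begin{align}
\mathbb P_h(\Gamma\text{ is a tangle of }q)&\le2e^{-b\cE(\Gamma)/200},\label{eq:peierls}\\
\|\E_h\sigma-\E_{h'}\sigma\|&\le\tfrac1{100}\|h-h'\|.\label{eq:lip}
\end{align}
\end{proposition}

We prove this in section~\ref{sec:gas}. The next two subsections deduce Proposition~\ref{prop:sectors} from it.

We will need to count vortices and tangles. At most $C^k$ of them have $\ell^1$ norm $k$ and contain a given dual vertex. To see this, tour a spanning tree of the support. The tour has at most $2k$ steps, of which at most $2k/\rho$ jump between large vortices, and $(CR^3)^{1/\rho}\le C$. There are at most $4^k$ ways to assign the values.

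\subsection{Restoring the Long-Range Force}

In this subsection, $\delta$ denotes any bound of the form $CL^3e^{-c\beta R\log R}$. Introduce a real gradient field $\xi$, and let $\nu$ be the probability measure on admissible $q$ and $\xi$ with weight
\begin{equation}
\mathbf 1\{\|\xi\|_\infty\le4\eta\}\,
\exp\big(-\tfrac b2\ip\xi{Q^{-1}\xi}-\tfrac b2\ip\sigma{(\Pi+Q)\sigma}+b\ip{\xi-w/L}\sigma\big).
\label{eq:nu}
\end{equation}
The inverse of $Q$ is taken on gradients. Without the indicator, $q$ would have the law~\eqref{eq:tilted}, and $\xi-Q\sigma$ would be an independent centered Gaussian with covariance $Q/b$. With the indicator, the law of $q$ given $\xi$ is $\mathbb P_h$, where $h=\xi-w/L$ obeys $\|h\|_\infty\le5\eta$.

The marginal of $\xi$ has density proportional to $e^{-b\ip\xi{Q^{-1}\xi}/2}\mathcal Z(\xi-w/L)$ on a convex set. By~\eqref{eq:lip}, the Hessian of $\log\mathcal Z$ is at most $b/100$. So minus the log density has Hessian at least $\frac b2Q^{-1}$. The mean of $\xi$ is a translation-invariant gradient, and hence is zero.

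The Brascamp--Lieb inequality~\cite{BL} says that a density $e^{-V}$ on a convex set, with $V''\ge A>0$, has covariance at most $A^{-1}$. Applying it to all exponential tilts gives
\begin{equation}
\nu(|\xi_e|>\eta)\le2e^{-b\eta^2/(4Q_{ee})}.
\end{equation}
Next consider the event that $\|\xi\|_\infty\le\eta$ and $(\xi-Q\sigma)_e\le-\eta$. Add $\eta Q\mathbf 1_e/Q_{ee}$ to $\xi$. By~\eqref{eq:entries} the indicator in~\eqref{eq:nu} remains one, and the weight grows by a factor of at least $e^{b\eta^2/(2Q_{ee})}$. The event therefore has probability at most $e^{-b\eta^2/(2Q_{ee})}$, and the same holds with the opposite sign. Since $\eta^2/Q_{ee}\ge cR\log^2R$, a union bound gives $\nu(\|Q\sigma\|_\infty>2\eta)\le\delta$.

For a small constant $\epsilon$, define the \emph{core} of $A_w$ by the further conditions
\begin{equation}
\|Q\sigma\|_\infty\le2\eta,\qquad\cE(\Gamma)\le\epsilon R\log R\quad\text{for every tangle}.
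\end{equation}
By~\eqref{eq:peierls}, the counting bound, and $\cE(\Gamma)\ge|\Gamma|$, the second condition also fails with $\nu$-probability at most $\delta$.

The marginal of $q$ under $\nu$ is~\eqref{eq:tilted}, reweighted by the probability that $Q\sigma$ plus a Gaussian of covariance $Q/b$ has sup norm at most $4\eta$. On $A_w$ this probability lies between $1-\delta$ and $1$. Together with $\nu(A_w)\ge1-\delta$, this shows that the laws of $q$ under $\nu$ and $\mu_w$ are within $\delta$ in total variation. In particular,
\begin{equation}
\mu_w(\text{core})\ge1-\delta .
\label{eq:core}
\end{equation}

Part (ii) now follows. We have $\bar j=2\pi(w_1/L+\bar\sigma)$, and $|\bar\sigma|\le CR^2$ by~\eqref{eq:fill}. Symmetry gives $\E_0\sigma=0$, so~\eqref{eq:lip} gives
\[
2\pi|\E_h\bar\sigma|\le\frac{2\pi}{100}L^{-3/2}\|h\|\le\eta .
\]
Average over $\xi$ and pass from $\nu$ to $\mu_w$, absorbing the factor $R^2$ into $\delta$.

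\subsection{Leaving a Sector}

An update at $x$ changes the class of $m$ by an integer form $u$ supported on the six bonds at $x$. We claim that if $|u|\le\epsilon R\log R$, this change takes the core into $A_w$.

Only vortices through the eight dual vertices around $x$ change. There are at most eight of them before the update and at most eight after it. The sum of all large vortices thus changes by $du'$, where $u'$ is $u$ plus the signed fillings of at most sixteen small vortices. We have $|u'|\le|u|+16\rho^2$, and $du'$ is supported within distance $\rho+1$ of $x$.

Let $\Gamma_0$ be the sum of the tangles within distance $11R$ of $x$. There are at most $C$ of them, since they are more than $10R$ apart. The other tangles are unaffected. By~\eqref{eq:entries},
\[
\cE(\Gamma_0+du')\le2\cE(\Gamma_0)+4|u'|+CR^{-6/5}|u'|^2\le R\log R
\]
if $\epsilon$ is small and $R$ is large. Additivity of $\cE$ shows that the new vorticity is admissible. By~\eqref{eq:fill}, its filling satisfies $|\sigma'-\sigma|\le CR^2$, so $\|Q(\sigma'-\sigma)\|_\infty\le C/R\le\eta$. Finally, $\sigma'-\sigma-u$ is, up to a gradient, a closed integer form of $\ell^1$ norm at most $CR^2<L^2$. It is therefore a gradient, and the winding is unchanged. This proves the claim.

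It remains to show that a large $u$ is unlikely. Represent the change in $\phi_x$ by an angle in $[-\pi,\pi]$. Then $2\pi|u_e|\le|j_e|+|j'_e|+\pi$, where $j'$ is the new value of $j$. So it suffices that all twelve numbers $|j_e|,|j_e'|$ be at most $a=\epsilon R\log R/10$.

Given the new phases, $j'_e$ is a discrete Gaussian, and $|j'_e|>a$ has probability at most $Ce^{-\beta(a^2-\pi^2)/2}$. If a core configuration has $j_e>a$, subtract $2\pi$ from $j_e$. By the claim the result lies in $A_w$, and its weight is larger by a factor of at least $e^{2\pi\beta(a-\pi)}$. The same argument applies with the opposite sign. Hence
\[
\mu_w(\text{core},\ |j_e|>a)\le2e^{-2\pi\beta(a-\pi)} .
\]
With~\eqref{eq:core}, this proves part (i) of Proposition~\ref{prop:sectors}.

\subsection{The Ramp and the Persistent Current}
\label{sec:lower}

Take $R=\lceil C_1\log T/(\beta\log\log T)\rceil$ with $C_1$ a large constant. For $T\ge T_0(\beta)$,
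\[
R\ge R_0,\qquad\tfrac12C_1\log T\le\beta R\log R\le2C_1\log T,\qquad\eta\ge c\,v(T).
\]
We can thus choose $C_1$ so that $TL^3\delta\le1/T$ whenever $L\le T^4$. The assumption $T\le e^{c\beta L\log L}$, with $c$ small, then ensures $R\le c_0L$.

Since $P_x\mathbf 1_{A_w}\le1$, part (i) of Proposition~\ref{prop:sectors} says that one update moves $\mu_w$ by at most $\delta$ in total variation. Any $k$ updates therefore move it by at most $k\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:SFF}]
The functions $f_w=\mathbf 1_{A_w}/\sqrt{\mu(A_w)}$ with $\|w\|_\infty\le\eta L$ are orthonormal and rotation invariant. There are at least $(\eta L)^3$ of them. The operator $P_EP_OP_E$ consists of $\frac32L^3$ updates. By positivity and Jensen's inequality,
\[
\tr_{\rm inv}(P_EP_OP_E)^T\ge\sum_w\ip{f_w}{P_EP_OP_Ef_w}^T\ge(\eta L)^3\big(1-\tfrac32L^3\delta\big)^T\ge\tfrac12(\eta L)^3 .
\]
Now apply Lemma~\ref{lem:trace}.
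\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:LF}]
First let $L\le T^4$. Start from $\mu_w$ with $w=(\lfloor\eta L\rfloor,0,0)$. Since $\eta L\ge1$, part (ii) gives $\mu_w(\bar j)\ge2\eta$. Up to time $T$, the law stays within $1/T$ of $\mu_w$ in total variation. After each step, $\bar j$ has second moment at most $C$ and has the same mean as $\bar J$. By Cauchy--Schwarz,
\[
\E\bar J(\phi(t))\ge2\eta-CR^2T^{-1/2}\ge\eta\qquad(1\le t\le T).
\]

If $L>T^4$, pack the torus with disjoint cubes of side $L'=2T^2$, aligned with the sublattices. In each cube, put a copy of an optimal initial condition for the torus of side $L'$. One step of the dynamics spreads information by two sites. So a bond farther than $2T+2$ from the boundary of its cube has the same mean current as on the smaller torus, up to time $T$. The remaining bonds make up a fraction $O(1/T)$, and $|J|\le C$. The bound follows.
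\end{proof}

\section{The Vortex Gas in an Applied Flow}
\label{sec:gas}

We now prove Proposition~\ref{prop:gas}. We choose two small constants $\kappa$ and $\varepsilon$ first, then $\beta_0$, and then $R_0$.

The flow induced by the vortices cannot be controlled in the sup norm, because the dipole kernel is not absolutely summable. We use a weaker norm. Locate each bond at its initial site, and for a real 1-form $y$ put
\begin{equation}
\|y\|_*^2=\frac1R\max_x\sum_e\omega(e-x)^2y_e^2,\qquad\omega(x)=\frac1{(1+|x|)(1+|x|/R)} .
\end{equation}
This norm is translation invariant and increasing in each $|y_e|$. It satisfies
\begin{equation}
R^{-1/2}\|y\|_\infty\le\|y\|_*\le C\|y\|_\infty .
\label{eq:norms}
\end{equation}
Appendix~\ref{app:kernels} proves the following.

\begin{lemma}
\label{lem:kernels}
For $1\le t\le R^2$,
\[
\|d^*G_td\,y\|_*\le C\|y\|_*,\qquad\|G_td\,y\|_\infty\le CR\|y\|_*,\qquad\|S_{R^2}y\|_\infty\le C\|y\|_* .
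\]
Also $|d^*G_t\gamma|\le C\sqrt t\,|\gamma|$ for every 2-form $\gamma$.
\end{lemma}

In particular $\Sigma$ and $K$ are bounded in $\|\cdot\|_*$. For an admissible tangle we obtain the flux bound
\begin{equation}
|\ip g{\sigma_\Gamma}|+|\ip{\Sigma y}{\sigma_\Gamma}|+|\ip{Ky}{\sigma_\Gamma}|\le C\frac R{\log R}\big(\|g\|_\infty+\|y\|_*\big)\cE(\Gamma).
\label{eq:flux}
\end{equation}
Indeed, \eqref{eq:fill} handles $g$ and $S_{R^2}y$. All other terms have the form
\[
\ip{d^*G_tdy}{\sigma_\Gamma}=\ip{G_tdy}{\Gamma'}+\ip{d^*G_tdy}\tau,
\]
with $\Gamma',\tau$ from Lemma~\ref{lem:area}. By Lemma~\ref{lem:kernels} and~\eqref{eq:norms}, this is at most $C\|y\|_*(R|\Gamma'|+R^{1/2}|\tau|)$ in absolute value.

\subsection{Small Vortices}

Let $B$ be a centered Gaussian 1-form with covariance $\Sigma/b$. By~\eqref{eq:ops},
\begin{equation}
\mathcal Z(h)=\E_B\sum_{q\text{ admissible}}e^{-b\|q\|^2/48+b\ip z\sigma},\qquad z=h+iB .
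\label{eq:SG}
\end{equation}

We use the cluster expansion in the following form~\cite{KP,Ueltschi}. Consider countably many polymers $\gamma$, with sizes $|\gamma|>0$ and complex weights satisfying $\sum|\zeta_\gamma|e^{|\gamma|}<\infty$. Fix a symmetric relation of touching in which each polymer touches itself. Suppose
\begin{equation}
\sum_{\gamma'\text{ touching }\gamma}|\zeta_{\gamma'}|e^{|\gamma'|}\le|\gamma|\quad\text{for all }\gamma .
\label{eq:KP}
\end{equation}
Then the partition function of nontouching polymers equals $\exp\sum_Y\Phi_Y$, and $\sum_{Y\text{ touching }\gamma}|\Phi_Y|\le|\gamma|$. Here the \emph{clusters} $Y$ are connected multisets of polymers, and $\Phi_Y$ is the product of their weights times a real combinatorial coefficient.

Let $\Xi(z)$ be the partition function of the small vortices alone. Their weights are $e^{-b\|\gamma\|^2/48+b\ip z{\sigma_\gamma}}$, and they touch if they share a dual vertex. Suppose
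\begin{equation}
\|\re z\|_\infty\le R^{-1/15}.
\label{eq:strip}
\end{equation}
Since $|\sigma_\gamma|\le\rho|\gamma|$ and $\|\gamma\|^2\ge|\gamma|$, the weights have modulus at most $e^{-b|\gamma|/96}$. Let $\bar\Phi_Y$ be the resulting bound on $|\Phi_Y(z)|$. For large $b$, even the weights $e^{-b|\gamma|/192}$ satisfy~\eqref{eq:KP}, with each dual vertex $p$ added as a polymer of size one and weight zero. Writing $|Y|$ for the total size, we get
\begin{equation}
\sum_{Y\ni p}\bar\Phi_Ye^{b|Y|/192}\le1 .
\label{eq:clusters}
\end{equation}

Put $F_0=b^{-1}\log\Xi=b^{-1}\sum_Y\Phi_Y$. Each $\Phi_Y$ is a constant times $e^{b\ip z{\sigma_Y}}$. The total filling $\sigma_Y$ has $\ell^1$ norm at most $|Y|^2$ and lies within distance $C|Y|^2$ of $Y$. So~\eqref{eq:clusters} gives, for large $b$,
\begin{equation}
|\partial_e\partial_{e'}F_0(z)|\le\varepsilon(1+|e-e'|)^{-4}.
\label{eq:hess}
\end{equation}
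A matrix with this bound has norm at most $C\varepsilon$ both in $\|\cdot\|$ and in $\|\cdot\|_*$. The function $F_0$ is even and is real on real arguments, so $\nabla F_0$ is imaginary on imaginary arguments. Integrating~\eqref{eq:hess} from $i\operatorname{Im}z$ to $z$ gives
\begin{equation}
\|\re\nabla F_0(z)\|_*\le C\varepsilon\|\re z\|_* .
\label{eq:polar}
\end{equation}

\subsection{Dealing With Large Vortices}

In~\eqref{eq:SG} a tangle pays only for its length. That is not enough to resist a flow of size $\log R/R$. The rest of its energy is hidden in the oscillations of the $B$ integral, and we extract it by shifting the contour.

Let $\mathcal D(a)$ be the convex set of pairs of complex 1-forms $(z,h)$ with
\begin{equation}
\|\re h\|_\infty\le a\eta,\qquad\re z=g-\Sigma y\quad\text{for some }g,y\text{ with }\|g\|_\infty,\|y\|_*\le a\eta .
\end{equation}
The sup-norm neighborhood of radius $\eta$ of $\mathcal D(a)$ lies in $\mathcal D(a+1)$. We work on $\mathcal D(7)$, where $\|\re z\|_*\le C\eta$.

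Fix the tangles in~\eqref{eq:SG}, and put $X_\Gamma=K\sigma_\Gamma$ and $X=\sum_\Gamma X_\Gamma$. The forms $X_\Gamma$ and $\Sigma X_\Gamma=S_1X_\Gamma$ are supported within distance $R+3$ of $\Gamma$. By~\eqref{eq:ops} and~\eqref{eq:entries},
\begin{equation}
\|X_\Gamma\|^2\le\cE(\Gamma),\qquad\|\Sigma X_\Gamma\|_\infty\le\sqrt{K_{ee}\cE(\Gamma)}\le CR^{-1/10}\sqrt{\log R}.
\end{equation}
Hence the segment from $z$ to $z-\Sigma X$ satisfies~\eqref{eq:strip}.

The Gaussian weight in~\eqref{eq:SG} is $\exp\frac b2\ip{z-h}{\Sigma^{-1}(z-h)}$, with the pairing extended bilinearly. Shift $z\to z-\Sigma X$. Cross terms between different tangles vanish by the finite range of $G_R$. The term with our fixed tangles becomes
\begin{equation}
\E_B\Big[\Xi'(z-\Sigma X)\prod_\Gamma e^{bV_\Gamma}\Big],
\label{eq:shifted}
\end{equation}
where $\Xi'$ omits the small vortices that touch a tangle, and
\[
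V_\Gamma=-\tfrac1{48}\|\Gamma\|^2+\ip z{\sigma_\Gamma}-\ip{z-h}{X_\Gamma}-\ip{\Sigma X_\Gamma}{\sigma_\Gamma}+\tfrac12\ip{X_\Gamma}{\Sigma X_\Gamma}.
\]
By~\eqref{eq:ops}, the last two terms sum to at most $-\frac14\ip{\sigma_\Gamma}{K\sigma_\Gamma}$. The flux bound~\eqref{eq:flux} controls the two linear terms. Therefore
\begin{equation}
\re V_\Gamma\le-\big(\tfrac1{48}-C\kappa\big)\cE(\Gamma).
\label{eq:V}
\end{equation}

Can the small vortices give this energy back? Write
\[
\Xi'(z-\Sigma X)=\Xi(z)\exp\sum_YD_Y,\qquad D_Y=\Phi_Y(z-\Sigma X)\mathbf 1\{Y\text{ touches no tangle}\}-\Phi_Y(z).
\]
Suppose first that there is a single tangle $\Gamma$. By~\eqref{eq:clusters}, the indicator changes $\sum_YD_Y$ by at most $|\Gamma|$. Without the indicator, the sum is $b(F_0(z-\Sigma X_\Gamma)-F_0(z))$. Expand this difference to second order. The linear term is $-\ip{K\Sigma\nabla F_0(z)}{\sigma_\Gamma}$, whose real part is at most $C\kappa\cE(\Gamma)$ by~\eqref{eq:polar} and~\eqref{eq:flux}. The remainder is at most $C\varepsilon\|X_\Gamma\|^2$. So
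\begin{equation}
\re\sum_YD_Y\le|\Gamma|+Cb(\kappa+\varepsilon)\cE(\Gamma).
\label{eq:screen}
\end{equation}

In general, $|D_Y|\le2\bar\Phi_Y$. Moreover $D_Y$ depends only on the tangles within distance $2R$ of $Y$, and it vanishes if there are none. Call $Y$ \emph{short} if $|Y|\le R$, and \emph{long} otherwise. A short cluster feels at most one tangle. We absorb the short clusters into a weight
\[
\zeta_\Gamma=\exp\Big(bV_\Gamma+\sum_{Y\text{ short}}D_Y\Big),
\]
computed with $\Gamma$ alone. Long clusters contribute at most $CR^3e^{-R}|\Gamma|$ to~\eqref{eq:screen}. So for small $\kappa,\varepsilon$ and large $b$, equations~\eqref{eq:V} and~\eqref{eq:screen} give
\begin{equation}
|\zeta_\Gamma|\le e^{-b\cE(\Gamma)/100}.
\label{eq:zeta}
\end{equation}
Summing~\eqref{eq:shifted} over families of tangles, we have shown
\begin{equation}
\mathcal Z(h)=\E_B\big[\Xi(z)\,\Xi_1(z,h)\big],\qquad\Xi_1=\sum_{\text{families}}\ \prod_\Gamma\zeta_\Gamma\prod_{Y\text{ long}}e^{D_Y}.
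\end{equation}

We show that $\Xi_1$ is harmless by a second expansion. Write $e^{D_Y}=1+(e^{D_Y}-1)$ and multiply out. Call tangles and long clusters \emph{objects}, and link two objects if their distance is at most $10R$. Each term factors over its maximal linked sets of objects, which we call \emph{aggregates}. Thus $\Xi_1$ is the partition function of mutually unlinked aggregates.

Give a tangle the majorant $\bar\zeta_\Gamma=e^{-b\cE(\Gamma)/200}$, and a long cluster the majorant $\bar\zeta_Y=4\bar\Phi_Y$. All objects have size greater than $\rho$. The counting bound and~\eqref{eq:clusters} give, for large $b$,
\[
\sum_{o\ni p}\bar\zeta_oe^{3|o|}\le e^{-\rho},\qquad\sum_{o'\text{ linked to }o}\bar\zeta_{o'}e^{3|o'|}\le CR^3e^{-\rho}|o|\le|o| .
\]
Consider trees of linked objects rooted at $o$, with weight $\bar\zeta_{o'}e^{2|o'|}$ at each other vertex. By induction on the depth, their total weight is at most $e^{|o|}$. Every aggregate $\mathcal A$ has a spanning tree, so
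\begin{equation}
\sum_{\mathcal A\ni p}e^{2|\mathcal A|}\prod_{o\in\mathcal A}\bar\zeta_o\le e^{-\rho},
\label{eq:agg}
\end{equation}
where $|\mathcal A|$ is the total size. The aggregates therefore satisfy~\eqref{eq:KP}. This has two consequences.

First, $F_1=b^{-1}\log\Xi_1$ is bounded and holomorphic. The derivative of $\log\Xi_1$ with respect to the weight of $\mathcal A$ is a ratio of partition functions, of modulus at most $e^{|\mathcal A|}$. That weight depends only on variables within distance $CR^2$ of $\mathcal A$. By~\eqref{eq:agg} and Cauchy's estimate, every first derivative of $F_1$ is at most $C\eta^{-1}R^6e^{-\rho}$ on $\mathcal D(6)$. A second Cauchy estimate, in an arbitrary direction of sup norm one, bounds the $\ell^\infty$ operator norm of the Hessian by $C\eta^{-2}R^6e^{-\rho}$ on $\mathcal D(5)$. The Hessian is symmetric, so the same bound holds in $\ell^2$. Put $F(z,h)=F_0(z)+F_1(z,h)$. For $R\ge R_0$ we have $\mathcal Z(h)=\E_Be^{bF(h+iB,h)}$, and on $\mathcal D(5)$,
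\begin{equation}
\|\re\nabla_zF\|_*\le C\varepsilon\eta,\qquad\|\nabla^2_{(z,h)}F\|_{\ell^2\to\ell^2}\le C\varepsilon .
\label{eq:F}
\end{equation}

Second, let $g_\Gamma\,\Xi_1$ be the sum of the terms of $\Xi_1$ that contain a given tangle $\Gamma$. Multiplying $\zeta_\Gamma$ by $1+u$ multiplies $\Xi_1$ by $1+ug_\Gamma$. By~\eqref{eq:zeta}, the majorants remain valid for complex $u$ with $|u|\le e^{b\cE(\Gamma)/200}-1$. So $1+ug_\Gamma$ has no zero in that disc, and
\begin{equation}
|g_\Gamma|\le2e^{-b\cE(\Gamma)/200}.
\label{eq:g}
\end{equation}

\subsection{The Complex Integral}

For real $h$ with $\|h\|_\infty\le5\eta$, write $[g]_h=\E_B[ge^{bF}]/\mathcal Z(h)$, where the arguments are $(h+iB,h)$. The contour was shifted separately for each family of tangles, so
\begin{equation}
\mathbb P_h(\Gamma\text{ is a tangle})=[g_\Gamma]_h,\qquad\E_h\sigma=[\nabla_zF+\nabla_hF]_h .
\label{eq:obs}
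\end{equation}
These averages have a sign problem. For a general complex measure, a bound on $|g|$ does not bound its mean. Here it does, because of the following representation. Consider
\begin{equation}
dZ_t=\big(h-Z_t-\Sigma\nabla_zF(Z_t,h)\big)dt+i\sqrt{2\Sigma/b}\;d\mathcal W_t,
\label{eq:langevin}
\end{equation}
where $\mathcal W$ is a real Brownian motion. Let $\Omega_h$ be the open convex tube where $\re z=h-\Sigma y$ with $\|y\|_*<5\eta$.

\begin{lemma}
\label{lem:langevin}
Solutions of~\eqref{eq:langevin} that start in $\Omega_h$ stay there. If $g$ is holomorphic on $\Omega_h$, and $g$ and its derivatives of each order are bounded, then $[g]_h=\lim_{t\to\infty}\E g(Z_t)$ with $Z_0=h$.
\end{lemma}

\begin{proof}
The noise is imaginary. Writing $\re Z_t=h-\Sigma y_t$, we get $\dot y_t=-y_t+\re\nabla_zF(Z_t,h)$. For small $\varepsilon$, equation~\eqref{eq:F} gives
\[
\|y_t\|_*\le e^{-t}\|y_0\|_*+(1-e^{-t})\eta ,
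\]
so the solution stays in the tube. The Hessian bound shows that two solutions with the same noise satisfy $\|Z_t-Z'_t\|\le e^{-t/2}\|Z_0-Z'_0\|$.

The noise is additive, and the drift is holomorphic with bounded derivatives. So $g_t(z)=\E[g(Z_t)\mid Z_0=z]$ is holomorphic, and its derivatives are bounded, locally uniformly in $t$. It obeys the backward equation
\[
\partial_tg_t=\ip{h-z-\Sigma\nabla_zF}{\nabla g_t}-b^{-1}\tr(\Sigma\nabla^2g_t)=-\frac1{bM}\nabla\cdot(M\Sigma\nabla g_t),
\]
where $M=\exp(\frac b2\ip{z-h}{\Sigma^{-1}(z-h)}+bF)$. On the plane $z=h+iB$, the function $M$ has Gaussian decay. Integrating by parts there shows that $[g_t]_h$ is independent of $t$. The contraction gives $|g_t(h+iB)-g_t(h)|\le e^{-t/2}\|B\|\sup\|\nabla g\|$. Since $\mathcal Z(h)>0$, it follows that $[g_t]_h-g_t(h)\to0$.
\end{proof}

The observables in~\eqref{eq:obs} satisfy the hypothesis, by Cauchy's estimate on $\mathcal D(7)$. So~\eqref{eq:g} proves~\eqref{eq:peierls}.

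For~\eqref{eq:lip}, run~\eqref{eq:langevin} for $h$ and $h'$ with the same noise, starting from $h$ and $h'$. By~\eqref{eq:F} and the convexity of $\mathcal D(5)$,
\[
\frac d{dt}\|Z_t-Z'_t\|\le-(1-C\varepsilon)\|Z_t-Z'_t\|+(1+C\varepsilon)\|h-h'\| .
\]
Hence $\|Z_t-Z_t'\|\le2\|h-h'\|$ for all $t$. Lemma~\ref{lem:langevin}, \eqref{eq:obs} and~\eqref{eq:F} then give $\|\E_h\sigma-\E_{h'}\sigma\|\le C\varepsilon\|h-h'\|$. For small $\varepsilon$ this completes the proof of Proposition~\ref{prop:gas}.

\section{The Decay of Faster Flows}
\label{sec:decay}

We turn to the upper bound in Theorem~\ref{thm:LF}. The plan is to show that any configuration with a large current can lower its energy by growing a ring, along a path with a controlled barrier.

\subsection{Growing a Ring}

Let $H(\phi)=-\sum_e\log W((d\phi)_e)$. We have $(-\log W)'=\beta J$ and $(-\log W)''=\beta-\beta^2\operatorname{Var}(j_e\mid\phi)\le\beta$. So if $\lambda$ is a real 1-form with $\lambda\equiv d\psi\pmod{2\pi}$, then
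\begin{equation}
H(\phi\pm\psi)\le H(\phi)\pm\beta\ip J\lambda+\tfrac\beta2\|\lambda\|^2 .
\label{eq:semi}
\end{equation}

Fix an integer $2\le r\le L/10$. For $0\le s\le r$ and $x=(x_1,x_\perp)$, give the column above $x_\perp$ the height $k=\max(s-|x_\perp|,0)$. Put $\psi_s(x)=2\pi x_1/k$ if $0<x_1<k$, and $\psi_s(x)=0$ otherwise. This phase winds once along each column of a pyramid, so it describes a square vortex ring.

Represent $d\psi_s$ by a form $\lambda_s$ as follows. On the $k$ bonds along a column, take $2\pi/k$. Between columns of positive height, take the difference of the profiles $2\pi\min(x_1/k,1)$ for $x_1\ge0$. On all other bonds take zero. Profiles of heights $k$ and $k+1$ differ at no more than $k$ sites, and by at most $2\pi/(k+1)$. There are at most $Cr$ columns of each positive height, so
\[
\|\lambda_s\|^2\le Cr\log r,\qquad|\lambda_r|\le Cr^2 .
\]
For the same reason, $\psi_{s+1}-\psi_s$ has a real representative with squared norm at most $Cr\log r$.

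Now change $\psi_s$ into $\psi_{s+1}$ one site at a time. This gives a path $0=\psi^0,\dots,\psi^I=\psi_r$ with $I\le Cr^4$. Each $d\psi^i$ has a representative $\lambda$ with
\[
\beta\|\lambda\|^2\le\mathcal B:=C_2\beta r\log r .
\]
We take $C_2$ large enough that $e^{-\mathcal B}\le r^{-5}$.

Call $\phi$ \emph{unstable at the origin} if $H(\phi\pm\psi^i)\le H(\phi)-\mathcal B$ for some $i$ and some sign. Define instability at other sites by translation. If $\phi$ is stable at the origin, then~\eqref{eq:semi} gives $|\ip J{\lambda_r}|\le Cr\log r$. In all cases $|\ip J{\lambda_r}|\le Cr^2$.

The sum of $\lambda_r$ over bonds in the first direction is $2\pi(2r-1)^2$. Its sums in the other directions vanish by reflection symmetry. Averaging over translations therefore gives
\begin{equation}
|\bar J(\phi)|\le C\frac{\log r}r+\frac C{L^3}\#\{a:\phi\text{ is unstable at }a\}.
\label{eq:unstable}
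\end{equation}

\begin{lemma}
\label{lem:path}
If $f$ is a function of $\phi$ with norm one in $L^2(\mu)$, then
\[
\int_{\text{unstable at }a}|f|^2d\mu\le\frac Cr+C_\beta r^8e^{2\mathcal B}\max_{|x-a|\le r}\|f-P_xf\|_{L^2(\mu)}^2 .
\]
\end{lemma}

\begin{proof}
Take $a=0$. For an unstable $\phi$, let $k$ be the first index that witnesses instability, and fix a corresponding sign. For $i<k$, both $H(\phi+\psi^i)$ and $H(\phi-\psi^i)$ exceed $H(\phi)-\mathcal B$. Their sum is at most $2H(\phi)+\mathcal B$ by~\eqref{eq:semi}. So both are at most $H(\phi)+2\mathcal B$. Now
\[
|f(\phi)|^2\le2|f(\phi\pm\psi^k)|^2+2I\sum_{i<k}|f(\phi\pm\psi^{i+1})-f(\phi\pm\psi^i)|^2 .
\]
Integrate, and translate the variable in each term. The first term contributes at most $4Ie^{-\mathcal B}\le C/r$. In each other term, translating by $\pm\psi^i$ costs a factor of at most $e^{2\mathcal B}$. What remains is the squared change in $f$ under a fixed shift of one phase $\phi_x$. Replacing $f$ by $f-P_xf$ does not alter this change, and the shift multiplies the density of $\mu$ by a factor between $C_\beta^{-1}$ and $C_\beta$. So its integral is at most $C_\beta\|f-P_xf\|^2$.
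\end{proof}

From now on take $r=\lfloor c_1\log T/(\beta\log\log T)\rfloor$ with $c_1$ small. Then $r\le R\le L/10$, with $R$ as in section~\ref{sec:lower}. For $T\ge T_0(\beta)$,
\begin{equation}
\frac{\log r}r\le Cv(T),\qquad C_\beta r^{11}e^{2\mathcal B}\le T^{1/2}.
\label{eq:rchoice}
\end{equation}

This already bounds the currents of the slow modes in the SFF. Let $f$ be a unit vector in the span of the eigenfunctions of $P_EP_OP_E$ with eigenvalue at least $1-1/T$. Then $P_Ef=f$ and $\|f-P_Of\|^2\le1/T$, so $\|f-P_xf\|^2\le1/T$ for every $x$. By~\eqref{eq:unstable} and Lemma~\ref{lem:path}, under the hypotheses of Theorem~\ref{thm:LF},
\begin{equation}
\int|f|^2\,|\bar J|\,d\mu\le Cv(T).
\label{eq:modes}
\end{equation}

\subsection{Arbitrary Initial Conditions}

To treat the dynamics uniformly in $L$, we use local entropy production, in the spirit of~\cite{Holley}. Fix any initial condition and a time $t\ge1$. For a set of sites $A$, let $\mathcal S_t(A)$ be the relative entropy of the law of $\phi(t)$ on $A$ with respect to the marginal of $\mu$. After one step every site has been resampled from a bounded density, so $\mathcal S_1(\mathbb T)\le C_\beta L^3$.

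Suppose $A$ contains $x$ and its neighbors. Then $\mathcal S_t(A)-\mathcal S_t(A\setminus x)$ is the mean relative entropy of the conditional law of $\phi_x$ with respect to its heat-bath law. By convexity, it increases with $A$. It vanishes for odd $x$, since the odd sites have just been resampled.

Let $\Lambda_a$ be the cube of radius $r+1$ around $a$. Let $f_a^2$ be the density of the law of $\phi(t)$ on $\Lambda_a$ with respect to the marginal of $\mu$. Relative entropy dominates squared Hellinger distance, and $P_xf_a$ is the closest function to $f_a$ that does not depend on $\phi_x$. So for $|x-a|\le r$,
\[
\|f_a-P_xf_a\|^2\le\mathcal S_t(\Lambda_a)-\mathcal S_t(\Lambda_a\setminus x).
\]
Take a family of disjoint cubes $\Lambda_a$, and one such even site $x_a$ in each. Remove these sites from $\mathbb T$ one at a time. The monotonicity in $A$ gives
\[
\sum_a\|f_a-P_{x_a}f_a\|^2\le\mathcal S_t(\mathbb T)-\mathcal S_t(\text{odd sites})\le\mathcal S_t(\mathbb T)-\mathcal S_{t+1}(\mathbb T).
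\]
The last step holds because $\phi(t+1)$ is generated from the odd phases alone. The $L^3$ cubes can be split into $Cr^3$ families of disjoint cubes. Summing over families and times,
\[
\frac1{TL^3}\sum_{t=1}^T\sum_a\max_{|x-a|\le r}\|f_a-P_xf_a\|^2\le\frac{C_\beta r^3}T .
\]
Instability at $a$ depends only on the phases in $\Lambda_a$. So Lemma~\ref{lem:path}, applied to $f_a$, bounds its probability at time $t$. With~\eqref{eq:unstable} and~\eqref{eq:rchoice}, we conclude that
\[
\frac1T\sum_{t=1}^T\E|\bar J(\phi(t))|\le C\frac{\log r}r+\frac{C_\beta r^{11}e^{2\mathcal B}}T\le Cv(T).
\]
This completes the proof of Theorem~\ref{thm:LF}.

\section{Discussion}

We have shown that in the low-temperature three-dimensional Villain model, the largest supercurrent that heat-bath dynamics can sustain for a time $T$ is of order $\beta(\log\log T)^2/\log T$. Every winding with a sufficiently smaller velocity gives its own long-lived sector, and each sector contributes a ramp to the SFF of the large-$N$ circuit. The enhancement computed in~\cite{WS} for $U(1)$ comes from correlations between different charges. The one found here is present within a single charge sector.

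It is natural to expect that the windings account for the whole enhancement at late times. Equation~\eqref{eq:modes} excludes slow modes with larger currents. But we have not excluded additional slow modes with small currents, so we have no matching upper bound on the SFF. We also have not determined the constant in~\eqref{eq:LF}, which should involve the renormalized stiffness.

The upper bound on the current uses little about the model beyond~\eqref{eq:semi}. The lower bound uses the Gaussian form of the Villain weight, and extending it to the cosine interaction or to a non-Abelian order parameter would need new input. Finally, the limit $N\to\infty$ sends the Heisenberg time to infinity. Whether the same enhancement holds at fixed local dimension remains open.

\appendix

\section{Appendix: Kernel Estimates}
\label{app:kernels}

Here we prove Lemma~\ref{lem:kernels}. The operator $S_t$ acts on each component of a form as the kernel of a lazy random walk. For $0\le t\le R^2$ and $k=0,1,2$, its differences obey the standard bound
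\begin{equation}
|\nabla^kS_t(x)|\le C(1+t)^{-(3+k)/2}e^{-c|x|/\sqrt{1+t}}.
\label{eq:heat}
\end{equation}
On $\mathbb Z^3$ this follows by shifting the Fourier integral by an imaginary amount $(1+t)^{-1/2}$. Summing over periods gives the bound on the torus, since $R\le L$.

Write $\langle x\rangle=1+|x|$. Summing~\eqref{eq:heat} over time bounds the kernels of $G_td$ and $d^*G_t$ by $C\langle x\rangle^{-2}e^{-c|x|/\sqrt t}$. It bounds the kernel of $d^*G_td$ by $C\langle x\rangle^{-3}e^{-c|x|/R}$. The first bound sums to at most $C\sqrt t$, which is the last claim of the lemma.

The two sup-norm claims follow from Cauchy--Schwarz and
\[
\sum_x\omega(x)^{-2}\langle x\rangle^{-4}e^{-c|x|/R}\le CR,\qquad\sum_x\omega(x)^{-2}R^{-6}e^{-c|x|/R}\le\frac CR .
\]

For the first claim we follow Stein~\cite{Stein}. Put $\mathcal K=d^*G_td$. By translation invariance, it suffices to bound $\omega\mathcal K\omega^{-1}$ on $\ell^2$. We know that $\|\mathcal K\|\le1$. Also,
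\[
\Big|\frac{\omega(x)}{\omega(x')}-1\Big|\le\frac{|x-x'|}{\langle x\rangle}\Big(2+\frac{|x-x'|}R\Big).
\]
So the kernel of $\omega\mathcal K\omega^{-1}-\mathcal K$ is bounded by $C\langle x\rangle^{-1}\langle x-x'\rangle^{-2}$. Schur's test with the weight $\langle x\rangle^{-3/2}$ shows that this kernel is bounded on $\ell^2$, because
\[
\sum_{x'}\langle x-x'\rangle^{-2}\langle x'\rangle^{-3/2}\le C\langle x\rangle^{-1/2},\qquad
\sum_x\langle x\rangle^{-5/2}\langle x-x'\rangle^{-2}\le C\langle x'\rangle^{-3/2}.
\]

\section{Appendix: Energy and Area}
\label{app:area}

Here we prove Lemma~\ref{lem:area}. We view forms as chains on the dual lattice, so that $d$ is the boundary operator.

For an integer $s\le L$, divide each coordinate circle into arcs with lengths between $s$ and $2s$. Shift the resulting grid by a uniformly random vector. Rounding each coordinate down to the grid defines an integer chain map $\pi$. It sends a unit cell either to zero or to a cell of the coarse grid. It has the following properties, with $\E$ the average over the shift.
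\begin{enumerate}
\item[(a)] $\E|\pi\tau|\le|\tau|$ for every chain $\tau$, since the image of a unit cell has mean size one.
\item[(b)] $\E|\pi d\tau|\le4|\tau|/s$ for every 2-chain, since the perimeter of a coarse face is at most $4/s$ times its area.
\item[(c)] For an integer 1-cycle, $\gamma-\pi\gamma$ is the boundary of an integer 2-chain of mean size at most $6s|\gamma|$. This is the surface swept out by rounding one coordinate at a time.
\item[(d)] For an integer 1-chain $\gamma$ and a real 1-chain $\alpha$,
\[
\E|\pi\gamma|\le16s^2\|\alpha\|^2+2\,\E|\pi(\gamma-\alpha)| .
\]
\end{enumerate}
To prove (d), use $|k|\le4a^2+2|k-a|$, valid for integer $k$ and real $a$, on each coarse edge. The coefficient of $\pi\alpha$ there is a sum of at most $4s^2$ coefficients of $\alpha$. Cauchy--Schwarz and the argument for (a) then give $\E\|\pi\alpha\|^2\le4s^2\|\alpha\|^2$.

Let $A\ge2$ be an integer constant, and put $s_k=A^{2k}\sqrt{t_0}$. Let $k_*$ be the largest $k$ with $s_k\le R^{1/2}$. Then $k_*\ge c\log R$ for large $R$. Define
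\[
\ell_k=\min\big\{|\Gamma'|+|\tau|/s_k:\ \Gamma=\Gamma'+d\tau,\ \Gamma'\text{ and }\tau\text{ integer}\big\}.
\]
Take a minimizer for some $k<k_*$, and put $t=s_k^2$. Since $\Gamma'$ is a cycle,
\[
\Gamma-S_t\Gamma=d\big(d^*G_t\Gamma'+(1-S_t)\tau\big).
\]
By Lemma~\ref{lem:kernels}, the chain in parentheses has size at most $Cs_k\ell_k$. Use a grid with $s=As_k$. Properties (d) and (b), with $\alpha=S_t\Gamma$, give
\[
\E|\pi\Gamma|\le16A^2\,t\|S_t\Gamma\|^2+C\ell_k/A .
\]
Also $\Gamma-\pi\Gamma=(\Gamma'-\pi\Gamma')+d(\tau-\pi\tau)$. By (a) and (c), it is the boundary of an integer chain of mean size at most $6As_k\ell_k$. Dividing this by $s_{k+1}=A^2s_k$ and choosing $A$ large, we obtain
\begin{equation}
\ell_{k+1}\le C\,t\|S_t\Gamma\|^2+\tfrac12\ell_k\le C\sum_{i=t}^{2t-1}\ip\Gamma{S_i\Gamma}+\tfrac12\ell_k .
\end{equation}
The ranges of $i$ for different $k$ are disjoint and lie in $[t_0,R)$. Summing over $k$ and using $\ell_0\le|\Gamma|$ gives
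\[
\sum_{k=1}^{k_*}\ell_k\le C\cE(\Gamma).
\]
So some $k\le k_*$ has $\ell_k\le C\cE(\Gamma)/\log R$. Since $s_k\le R^{1/2}$, its minimizer is the decomposition we want.

\end{document}
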